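\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}

\newcommand{\mean}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\corr}{\operatorname{corr}}
\newcommand{\cov}{\operatorname{cov}}
\newcommand{\bern}{\textsf{Bern}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\begin{document}

\title{Fixed marginals and correlations in dimension at most four:\\
a counting proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Huber and Mari\'c showed that the agreement probabilities of $n$ symmetric
Bernoulli variables can be realized as convexity parameters (relative
positions of the correlations between their Fr\'echet--Hoeffding bounds) for
any marginals with finite, nonzero variances. They also determined which
agreement probabilities can occur when $n\le 4$. This note gives a
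self-contained account of both results. The first keeps its original
one-paragraph construction. The second, which takes up most of their paper, is
proved here by the pigeonhole principle: on three or four points there are
more edges than triangles, so in an extreme case one variable can be taken to
be a copy or the complement of another. No joint probabilities or higher
moments are computed, and one induction step covers dimensions three and four.
\end{abstract}

\section{Introduction}

Suppose that distribution functions $F_1,\ldots,F_n$ are given, along with a
target correlation for each pair of indices, and that a random vector meeting
all these requirements is wanted. Throughout, every marginal has finite,
nonzero variance, so that the correlations are defined.

Huber and Mari\'c~\cite{hm2015} gave a sufficient condition for such a vector
to exist, by passing to symmetric Bernoulli (that is, $\bern(1/2)$) marginals.
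They then solved the symmetric Bernoulli problem for $n\le4$. Their solution
uses a linear system for the joint probabilities in each dimension, together
with an auxiliary equivalence between four symmetric and three asymmetric
Bernoulli variables.

The Bernoulli result is also known in other forms. Balasubramanian, Gupta and
Parthasarathy~\cite{bgp1998} obtained it for $\pm1$ variables, in terms of
Bell's inequalities. In polyhedral language it says that the cut and metric
polytopes coincide on at most four points; see \cite{dl1997,hm2017}. This is a
special case of a much deeper theorem of Barahona and Mahjoub~\cite{bm1986}.

Dai Pra, Pavon and Sahasrabudhe~\cite{dps2013} gave an elementary proof for
$n=3$ by inverting a $4\times4$ matrix, and pointed out that it does not
extend to $n=4$. The simplest earlier proof for $n=4$ known to me is that of
Halliwell and Mawby~\cite[Section 4C]{hmawby2019}. They expand the joint mass
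function in products of signs, leaving the fourth moment unknown. They then
sort the sign patterns by parity and show that the resulting upper and lower
bounds on that moment are compatible.

All of these direct proofs, including the original one, solve for a joint
distribution. The proof below avoids doing so. Its only calculations concern a
single triangle, and the rest is the inequality $\binom n3<\binom n2$ for
$n=3,4$. Its tools are standard. Moving inside a polytope until enough
constraints hold with equality is familiar from linear programming and from
rounding arguments such as that of Beck and Fiala~\cite{bf1981}. Copying or
complementing a coordinate is the trivial extension used in the study of metric
polytopes~\cite{laurent1996,dl1997}. I have not seen them combined by this
count to prove the theorem.

\paragraph{Convexity parameters.}
Let $U$ be uniform on $(0,1)$ and put $F^{-1}(t)=\inf\{x:F(x)\ge t\}$. Both
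$F^{-1}(U)$ and $F^{-1}(1-U)$ have distribution function $F$. Set
\[
\rho^+_{ij}=\corr\bigl(F_i^{-1}(U),F_j^{-1}(U)\bigr),\qquad
\rho^-_{ij}=\corr\bigl(F_i^{-1}(U),F_j^{-1}(1-U)\bigr).
\]

\begin{theorem}[Fr\'echet~\cite{frechet1951}, Hoeffding~\cite{hoeffding1940}]
If $X_i$ and $X_j$ have distribution functions $F_i$ and $F_j$, then
$\rho^-_{ij}\le\corr(X_i,X_j)\le\rho^+_{ij}$.
\end{theorem}

Here $\rho^-_{ij}<0<\rho^+_{ij}$. To see this, apply the identity
\[
2\cov(f(U),g(U))=\mean[(f(U)-f(U'))(g(U)-g(U'))],
\]
where $U'$ is an independent copy of $U$, to nonconstant monotone $f$ and $g$.

\begin{definition}[\cite{hm2015}]
The \emph{convexity parameter} of $X_i$ and $X_j$ is
\[
\lambda(X_i,X_j)=
\frac{\corr(X_i,X_j)-\rho^-_{ij}}{\rho^+_{ij}-\rho^-_{ij}}\in[0,1].
\]
\end{definition}

\begin{definition}
Let $\lambda=(\lambda_{ij})$ assign a weight $\lambda_{ij}=\lambda_{ji}$ to
each edge of the complete graph on $\{1,\ldots,n\}$. Say that $\lambda$ is
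\emph{attainable} if there are $\bern(1/2)$ variables $B_1,\ldots,B_n$ with
$\prob(B_i=B_j)=\lambda_{ij}$ for all $i\ne j$.
\end{definition}

The next two results are Theorems 2 and 3 of~\cite{hm2015}. For the first, the
construction is that of Huber and Mari\'c, and no simplification of it is
claimed. Mixtures of such extremal distributions appear earlier in Hill and
Reilly~\cite{hr1994} and Tiit~\cite{tiit1996}.

\begin{theorem}
\label{THM:transfer}
Let $B_1,\ldots,B_n$ be $\bern(1/2)$ variables. Then
$\lambda(B_i,B_j)=\prob(B_i=B_j)$ for $i\neq j$. Moreover, for any
$F_1,\ldots,F_n$ with finite, nonzero variances, some vector
$(X_1,\ldots,X_n)$ has these marginals and satisfies
$\lambda(X_i,X_j)=\lambda(B_i,B_j)$ for all $i\ne j$.
\end{theorem}

\begin{proof}
For $\bern(1/2)$ marginals, $\rho^\pm_{ij}=\pm1$ and
\[
\corr(B_i,B_j)=\mean[(2B_i-1)(2B_j-1)]=2\prob(B_i=B_j)-1,
\]
which gives the first claim. Now take $U$ independent of $B=(B_1,\ldots,B_n)$.
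Let $X_i=F_i^{-1}(U)$ if $B_i=1$, and $X_i=F_i^{-1}(1-U)$ if $B_i=0$. Given
$B$, the marginals are the $F_i$. Since $1-U$ has the law of $U$, the
conditional correlation of $X_i$ and $X_j$ is $\rho^+_{ij}$ if $B_i=B_j$ and
$\rho^-_{ij}$ otherwise. The conditional means and variances do not depend on
$B$, so $\corr(X_i,X_j)$ is the average of these conditional correlations.
Hence $\lambda(X_i,X_j)=\prob(B_i=B_j)$.
\end{proof}

It follows that $\lambda$ is attainable if and only if it is an array of
convexity parameters for \emph{every} choice of marginals, since $\bern(1/2)$
is one such choice. For a single fixed choice, attainability need not be
necessary. Three standard normals with all correlations $-0.4$ have
$\lambda_{ij}=0.3$, which the next theorem rules out for symmetric Bernoulli
variables.

\begin{theorem}
\label{THM:char}
Let all $\lambda_{ij}$ lie in $[0,1]$. For $n=2$, every $\lambda$ is
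attainable. For $n=3$, $\lambda$ is attainable if and only if
\[
1\le\lambda_{12}+\lambda_{13}+\lambda_{23}
\le1+2\min\{\lambda_{12},\lambda_{13},\lambda_{23}\}.
\]
For $n=4$, $\lambda$ is attainable if and only if $u\ge1$ and $\ell\le u+1$,
where $u$ is the least total weight of a triangle and $\ell$ is the greatest
total weight of a $4$-cycle:
\begin{align*}
u&=\min_{i<j<k}(\lambda_{ij}+\lambda_{ik}+\lambda_{jk}),\\
\ell&=\max\{\lambda_{13}+\lambda_{14}+\lambda_{23}+\lambda_{24},\
\lambda_{12}+\lambda_{14}+\lambda_{23}+\lambda_{34},\\
&\hspace{3.6em}\lambda_{12}+\lambda_{13}+\lambda_{24}+\lambda_{34}\}.
\end{align*}
In each attainable case, $(B_1,\ldots,B_n)$ can be simulated in a bounded
number of steps.
\end{theorem}

(The arXiv statement of this theorem in~\cite{hm2015} has $\lambda_{14}$ in
place of $\lambda_{24}$ in the first sum of $\ell$. The form above is the one
in Lemma 4 of that paper.)

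Section~\ref{SEC:proof} proves Theorem~\ref{THM:char}, and
Section~\ref{SEC:conclusions} explains what changes in dimension five.

\section{Proof of Theorem~\ref{THM:char}}
\label{SEC:proof}

\subsection{One triangle, and necessity}

To a triangle with edge weights $x,y,z$ attach four \emph{slacks}:
\[
x+y+z-1,\qquad 1+x-y-z,\qquad 1-x+y-z,\qquad 1-x-y+z.
\]
For $n=3$ and $n=4$, the conditions of Theorem~\ref{THM:char} say exactly that
\begin{equation}
\label{EQN:slack}
\text{every slack of every triangle is nonnegative.}
\end{equation}
For $n=3$ this is immediate. For $n=4$, the condition $u\ge1$ covers the first
slack of each triangle. A triangle and a $4$-cycle can always be labelled
$ijk$ and $ikjm$. One plus the weight of the triangle, minus the weight of the
cycle, is then $1+\lambda_{ij}-\lambda_{im}-\lambda_{jm}$. So $\ell\le u+1$
covers precisely the other twelve slacks.

Condition~\eqref{EQN:slack} is necessary for every $n$. The agreement
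indicators of three bits are $(1,1,1)$ or a permutation of $(1,0,0)$. At these
points each slack is $0$ or $2$, and taking expectations gives
\eqref{EQN:slack}.

\begin{lemma}
\label{LEM:triangle}
Suppose a triangle with weights $x,y,z$ has nonnegative slacks.
\begin{enumerate}
\item[(a)] Its weights lie in $[0,1]$. If $x=1$ then $z=y$, and if $x=0$ then
$z=1-y$.
\item[(b)] If two of its slacks vanish, then one of its weights is $0$ or $1$.
\end{enumerate}
\end{lemma}

\begin{proof}
The hypothesis reads $|y+z-1|\le x$ and $|y-z|\le1-x$, and it is symmetric in
$x,y,z$. This gives (a). The sum of any two of the four slacks is $2w$ or
$2(1-w)$ for some $w\in\{x,y,z\}$. This gives (b).
\end{proof}

\subsection{Sufficiency: more edges than triangles}

The following fact is standard. Its proof is included because it also supplies
the simulation.

\begin{lemma}
\label{LEM:vertex}
Let $P\subset\mathbb{R}^d$ be a bounded set defined by finitely many affine
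inequalities $g_r\ge0$. Every point of $P$ is a convex combination of points
of $P$ at which at least $d$ of the $g_r$ vanish.
\end{lemma}

\begin{proof}
If fewer than $d$ of the $g_r$ vanish at $p\in P$, then these all vanish on
some line through $p$. The line meets $P$ in a segment with $p$ in its
interior, and at each endpoint a further $g_r$ vanishes. Write $p$ as a convex
combination of the endpoints, and repeat at most $d$ times.
\end{proof}

\begin{proof}[Proof of sufficiency]
For $n=2$, draw $B_1\sim\bern(1/2)$. Independently of its value, let $B_2=B_1$
with probability $\lambda_{12}$, and $B_2=1-B_1$ otherwise.

Now let $n$ be $3$ or $4$, and assume the result for $n-1$. By
Lemma~\ref{LEM:triangle}(a), condition~\eqref{EQN:slack} defines a bounded
subset of $\mathbb{R}^{\binom n2}$. The attainable arrays form a convex set,
because distributions can be mixed. By Lemma~\ref{LEM:vertex} it is therefore
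enough to treat a $\lambda$ at which at least $\binom n2$ slacks vanish.

There are only $\binom n3<\binom n2$ triangles, so two vanishing slacks belong
to the same triangle. By Lemma~\ref{LEM:triangle}(b), some edge has weight $0$
or $1$. Relabel so that this edge is $\{1,n\}$. The weights on
$\{1,\ldots,n-1\}$ lie in $[0,1]$ and satisfy~\eqref{EQN:slack}, so they are
attained by some $B_1,\ldots,B_{n-1}$. Put
\[
B_n=\begin{cases}
B_1&\text{if }\lambda_{1n}=1,\\
1-B_1&\text{if }\lambda_{1n}=0.
\end{cases}
\]
Then $B_n\sim\bern(1/2)$ and $\prob(B_1=B_n)=\lambda_{1n}$. For $1<k<n$, the
probability $\prob(B_k=B_n)$ is $\lambda_{1k}$ in the first case and
$1-\lambda_{1k}$ in the second. By Lemma~\ref{LEM:triangle}(a), applied to the
triangle $\{1,k,n\}$, it equals $\lambda_{kn}$ in both cases.
\end{proof}

To simulate, follow the same proof. At each use of a segment in
Lemma~\ref{LEM:vertex}, move to one endpoint, chosen with probability equal to
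its coefficient in the convex combination. Once $\binom n2$ slacks vanish,
simulate the $n-1$ remaining variables and copy or complement one of them.
There are at most $6+3$ moves in all, and each takes a bounded number of
arithmetic operations. This completes the proof of Theorem~\ref{THM:char}.

\section{Conclusions}
\label{SEC:conclusions}

For $n\le4$, the attainable arrays are those whose triangles have nonnegative
slacks, and Theorem~\ref{THM:transfer} realizes each of them for any marginals
with finite, nonzero variances. For larger $n$ the same conditions remain
necessary for attainability, on every three or four indices.

The counting argument stops exactly where these conditions cease to be
sufficient. On five points there are ten edges and ten triangles, so the
vanishing slacks can be spread one to a triangle. This happens in the
well-known example where every $\lambda_{ij}$ equals $1/3$. That array
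satisfies~\eqref{EQN:slack} but is not attainable: among five bits at least
four pairs agree, whereas its weights sum to only $10/3$.

\end{document}
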